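# An Elementary Proof of Approximate Equivariance for Needlet Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the rotation equivariance bound of Yi et al. (2022) for spherical needlet convolution with wavelet shrinkage. For a signal in the Sobolev space $\mathbb W_p^s(\mathbb S^2)$ with $1\le p\le\infty$ and $s>2/p$, the bound says that the equivariance error is $O(2^{-(J_0+1)s})$, where $J_0$ is the low-pass scale. The original argument rests on the $\mathbb L_p$ theory of needlet approximation. We replace that theory by Hölder's inequality and the fact that there are $n^2$ spherical harmonics of degree less than $n$. The proof treats all $p$ at once, needs no smoothness of the needlet windows, and gives an explicit constant.

## 1. Introduction

Panoramic images, molecular potentials and maps of the cosmic microwave background are signals on the sphere, and a network that processes them should commute with rotations. Spherical convolution has this property (Cohen et al., 2018), but a nonlinear activation can lose it in a band-limited implementation. Cohen et al. (2018) and Esteves et al. (2018) measure the loss numerically.

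Yi et al. (2022) designed a layer for which the loss can be bounded. Their *needlet convolution* separates a signal into low-pass and high-pass parts, using needlets (Narcowich et al., 2006) and the filter banks of Wang & Zhuang (2020). Soft thresholding (Donoho, 1995) is then applied to the high-pass part alone. Their main result, Theorem 2.1, states that the equivariance error decays geometrically in the low-pass scale.

The only earlier proof we know of is theirs. It bounds the error by the high-pass energy of the signal, and then bounds that energy by the needlet approximation theorem of Wang et al. (2017, Theorem 3.12). The latter depends on three further results in that paper: a uniform $\mathbb L_1$ bound for smoothly filtered kernels (Theorem 3.3), a Jackson-type inequality (Lemma 3.5), and the identification of needlet sums with filtered approximations through exact quadrature (Theorems 3.9 and 3.10). Moreover, it controls an $\mathbb L_p$ norm, whereas the energy is a squared $\mathbb L_2$ norm. For $p<2$ that route needs an additional step, such as a Sobolev embedding, which is not supplied there.

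This paper keeps the first reduction of Yi et al. and estimates the energy directly. If $g\in\mathbb L_p$, its energy in degrees below $n$ is at most $n^{2/p}\|g\|_p^2$, and hence at most $n^s\|g\|_p^2$. Smoothing by $s$ derivatives multiplies the energy at degrees comparable to $n$ by about $n^{-2s}$. The product $n^{-s}$ is the required rate. No approximation theorem, embedding theorem or quadrature rule is used.

The tools are classical. Our energy estimate is the dual form of a crude Nikolskii inequality; see Dai et al. (2017, Section 1) for such inequalities on the sphere. Applying them on dyadic blocks is a standard way to prove embeddings, as in Nursultanov et al. (2016). Our contribution is the observation that this crude form, which takes one line of Hölder's inequality, already gives the whole theorem.

## 2. Needlet Convolution and Its Equivariance

We recall the layer of Yi et al. (2022) in the frequency domain and then state the bound.

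### 2.1. Spherical Signals and High-pass Windows

Give $\mathbb S^2$ its rotation-invariant probability measure, and write $\|\cdot\|_p$ for the $\mathbb L_p$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm. Let $Y_{\ell m}$, with $\ell\ge0$ and $|m|\le\ell$, be orthonormal spherical harmonics. For $f\in\mathbb L_1$, put
$$
\widehat f_{\ell m}=\langle f,Y_{\ell m}\rangle,\qquad \widehat f_\ell=(\widehat f_{\ell m})_{|m|\le \ell}\in\mathbb C^{2\ell+1}.
$$
As in the original proof, these are the exact Fourier coefficients. The frequency of degree $\ell$ is $\lambda_\ell=\sqrt{\ell(\ell+1)}$, following Wang & Zhuang (2020).

A function $f\in\mathbb L_p$ lies in the *Sobolev space* $\mathbb W_p^s(\mathbb S^2)$ if some $g\in\mathbb L_p$ satisfies
$$
\widehat g_\ell=(1+\lambda_\ell^2)^{s/2}\,\widehat f_\ell\qquad(\ell\ge0). \tag{1}
$$
Its norm is $\|f\|_{\mathbb W_p^s}=\|g\|_p$ (Wang et al., 2017, Section 2.2).

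Let $J_0\in\mathbb Z$ be the low-pass scale. A high pass multiplies $\widehat f_\ell$ by a scalar *window* $h_\ell$. We use only that
$$
|h_\ell|\le1\ \text{ for all }\ell,\qquad h_\ell=0\ \text{ for }\ell<2^{J_0-2}. \tag{2}
$$
Appendix B checks (2) for the windows of Yi et al.

### 2.2. Convolution in the Frequency Domain

The high-pass coefficients of the convolution of $f$ with a filter $\phi$ are the matrices
$$
(\widehat{f\star\phi})^{(\mathrm H)}_\ell=h_\ell\,\widehat f_\ell\,\widehat\phi_\ell^{\,\dagger}, \tag{3}
$$
where $\dagger$ is the conjugate transpose. Any normalizing factor of the Fourier transform on $\mathrm{SO}(3)$ is absorbed into $\widehat\phi_\ell$.

A *filter* is understood to have bounded coefficients:
$$
M_\phi:=\sup_\ell\|\widehat\phi_\ell\|<\infty .
$$
The original proof uses the same property, through its constant $C_\phi$. It holds for every band-limited filter, and more generally for every $\phi\in\mathbb L_2$.

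A rotation $R$ acts on signals by $L_Rf(x)=f(R^{-1}x)$. On coefficients it acts by the unitary Wigner matrices:
$$
(\widehat{L_Rf})_\ell=D^\ell(R)\widehat f_\ell. \tag{4}
$$

### 2.3. Rotation Equivariance Error

**Shrinkage Function.** For a threshold $\lambda\ge0$, the map $\operatorname{Shr}(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ is applied to each entry of a matrix. On a complex entry it may act on the modulus, or separately on the real and imaginary parts. In either case no entry grows in modulus, so
$$
\|\operatorname{Shr}(A)\|\le\|A\|. \tag{5}
$$
The *equivariance error* at bandwidth $B$ is
$$
\mathcal E(f)=\max_{R\in\mathrm{SO}(3)}\sum_{\ell=0}^B\left\|\operatorname{Shr}\big((\widehat{L_Rf\star\phi})_\ell^{(\mathrm H)}\big)-D^\ell(R)\operatorname{Shr}\big((\widehat{f\star\phi})_\ell^{(\mathrm H)}\big)\right\|^2 .
$$
The following is the theorem of Yi et al., with its constant made explicit.

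**Theorem 2.1.** *Let $1\le p\le\infty$ and $s>2/p$. For every $f\in\mathbb W_p^s(\mathbb S^2)$ and every filter $\phi$,*
$$
\mathcal E(f)\le C\,2^{-(J_0+1)s},\qquad C=\frac{4\cdot16^{s}}{1-2^{-s}}\,M_\phi^2\,\|f\|_{\mathbb W_p^s}^2 .
$$

The constant depends only on $s$, $\phi$ and the Sobolev norm of $f$. In particular, it is independent of the scale, the bandwidth, the threshold and the window. Appendix C contains the proof.

**Several High Passes.** Suppose the layer has $r$ high-pass channels at each scale $j\ge J_0$, each thresholded separately and each with its own filter, and let $M_\phi$ be a common bound for these filters. Apply the theorem to each channel with $j$ in place of $J_0$, and add. The total error obeys the same bound with $C$ multiplied by $r/(1-2^{-s})$.

## 3. Conclusion

Approximate equivariance of needlet convolution follows from three facts: shrinkage does not increase norms, a high pass discards low degrees, and a Sobolev signal has little energy at high degrees. The last fact needs only a count of spherical harmonics and Hölder's inequality. The guarantee therefore also holds for sharp spectral cutoffs. With a supremum in place of the maximum, it holds for every activation satisfying (5), including hard thresholding.

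## References

Cohen, T. S., Geiger, M., Köhler, J., and Welling, M. Spherical CNNs. In *ICLR*, 2018.

Dai, F., Gorbachev, D., and Tikhonov, S. Nikolskii constants for polynomials on the unit sphere. arXiv:1708.09837, 2017.

Donoho, D. L. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41(3):613–627, 1995.

Esteves, C., Allen-Blanchette, C., Makadia, A., and Daniilidis, K. Learning SO(3) equivariant representations with spherical CNNs. In *ECCV*, 2018.

Narcowich, F. J., Petrushev, P., and Ward, J. D. Localized tight frames on spheres. *SIAM Journal on Mathematical Analysis*, 38(2):574–594, 2006.

Nursultanov, E., Ruzhansky, M., and Tikhonov, S. Nikolskii inequality and Besov, Triebel–Lizorkin, Wiener and Beurling spaces on compact homogeneous manifolds. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 16:981–1017, 2016.

Wang, Y. G. and Zhuang, X. Tight framelets and fast framelet filter bank transforms on manifolds. *Applied and Computational Harmonic Analysis*, 48(1):64–95, 2020.

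Wang, Y. G., Le Gia, Q. T., Sloan, I. H., and Womersley, R. S. Fully discrete needlet approximation on the sphere. *Applied and Computational Harmonic Analysis*, 43(2):292–316, 2017.

Yi, K., Chen, J., Wang, Y. G., Zhou, B., Liò, P., Fan, Y., and Hamann, J. Approximate equivariance SO(3) needlet convolution. In *ICML Workshop on Topology, Algebra, and Geometry in Machine Learning*, 2022. arXiv:2206.10385.

## A. Counting Spherical Harmonics

We recall a standard identity and its proof. The function $\sum_m|Y_{\ell m}(x)|^2$ is unchanged by a unitary change of basis among the harmonics of degree $\ell$. Every rotation induces such a change, so the function is constant. Its integral is $2\ell+1$. Hence, for every integer $n\ge1$ and every $x\in\mathbb S^2$,
$$
\sum_{\ell<n}\sum_{|m|\le\ell}|Y_{\ell m}(x)|^2=\sum_{\ell<n}(2\ell+1)=n^2. \tag{6}
$$

## B. Needlet Windows on $\mathbb S^2$

The formulas for the generators in Yi et al. (2022, Appendix B) show that $\widehat\alpha$, $\widehat{\beta^1}$ and $\widehat{\beta^2}$ have modulus at most $1$. They also show that $\widehat\alpha(\xi)=1$ and $\widehat{\beta^1}(\xi)=\widehat{\beta^2}(\xi)=0$ for $|\xi|<1/4$.

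For $j\ge J_0$, a single high-pass channel at scale $j$ has the window
$$
h_\ell=\overline{\widehat{\beta^i}(\lambda_\ell/2^j)},\qquad i=1,2.
$$
The sum of all details from scale $J_0$ to scale $j$ is the difference of two low-pass approximations, and has the window
$$
h_\ell=|\widehat\alpha(\lambda_\ell/2^{j+1})|^2-|\widehat\alpha(\lambda_\ell/2^{J_0})|^2 .
$$
Both windows have modulus at most $1$ and vanish when $\lambda_\ell<2^{J_0-2}$.

Now let $\ell<2^{J_0-2}$. If $\ell=0$, then $\lambda_\ell=0$. Otherwise $2^{J_0-2}$ is an integer, so $\lambda_\ell<\ell+1\le2^{J_0-2}$. Thus both windows satisfy (2).

## C. Proof of the Error Bound

*Proof of Theorem 2.1.* Let $g$ be as in (1). Fix an integer $n\ge1$ and put
$$
u=\sum_{\ell<n}\sum_{|m|\le\ell}\widehat g_{\ell m}Y_{\ell m}.
$$
By Cauchy–Schwarz and (6), $\|u\|_\infty\le n\|u\|_2$. Also $\|u\|_1\le\|u\|_2$, since the sphere has measure one. With $1/p+1/p'=1$, Hölder's inequality gives
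$$
\|u\|_2^2=\langle g,u\rangle\le\|g\|_p\|u\|_{p'}\le\|g\|_p\,\|u\|_\infty^{1/p}\,\|u\|_1^{1/p'}\le n^{1/p}\,\|g\|_p\,\|u\|_2 .
$$
The middle inequality is an equality for $p=1$, and otherwise follows by integrating $|u|^{p'}\le\|u\|_\infty^{p'-1}|u|$. Since $2/p<s$, we obtain
$$
\sum_{\ell<n}\|\widehat g_\ell\|^2=\|u\|_2^2\le n^{s}\|g\|_p^2 .
$$
By (1), $\|\widehat f_\ell\|\le\ell^{-s}\|\widehat g_\ell\|$ for $\ell\ge1$. Taking $n=2^{k+1}$ for an integer $k\ge0$ therefore gives
$$
\sum_{2^k\le\ell<2^{k+1}}\|\widehat f_\ell\|^2\le2^{-2ks}\,2^{(k+1)s}\,\|g\|_p^2=2^{(1-k)s}\|g\|_p^2. \tag{7}
$$

By (3), (4), (5) and the unitarity of $D^\ell(R)$, each of the two matrices in the $\ell$-th term of $\mathcal E(f)$ has norm at most $M_\phi|h_\ell|\,\|\widehat f_\ell\|$, for every $R$. The triangle inequality, (2) and (7) now yield
$$
\begin{aligned}
\mathcal E(f)&\le4M_\phi^2\sum_{\ell\ge2^{J_0-2}}\|\widehat f_\ell\|^2
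\le4M_\phi^2\,\|g\|_p^2\sum_{k\ge J_0-2}2^{(1-k)s}\\
&=\frac{4\cdot16^s}{1-2^{-s}}\,M_\phi^2\,\|f\|_{\mathbb W_p^s}^2\;2^{-(J_0+1)s}. \qquad\blacksquare
\end{aligned}
$$
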